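# Conditional Optimality of Sampling for Multi-Group Fairness Verification via Reconstruction

Claude

*Autonomous unpublished manuscript*

## Abstract

A sampling-based verifier checks a fairness constraint to within $\varepsilon$ by running a model about $\varepsilon^{-2}$ times. We ask whether a verifier that reads the model's code can be faster in the worst case. We consider about $\varepsilon^{-2}$ overlapping groups, and require a correct verdict for each group that is at least $\varepsilon$ from the threshold. For models of size $s$ and $\varepsilon=s^{-\gamma}$ with $0<\gamma<1/2$, we turn any such verifier into an algorithm with the same running time exponent that evaluates a model *exactly* on $\varepsilon^{-2}$ chosen inputs. The reduction is unconditional for one-hidden-layer ReLU networks with few features and small integer weights and inputs. It holds for all Boolean circuits under the learning with errors assumption. Under the randomized strong exponential time hypothesis, verification takes time $(s/\varepsilon^2)^{1-o(1)}$, matching sampling, even when no group or outcome is rare. Under the same hypothesis we prove a bound for fewer groups and, for small $\gamma$, a tight bound for a single verdict on a large specification. The case of constantly many groups remains open.

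## 1 Introduction

Before a classifier is used for hiring or lending, an auditor may need to check that it accepts different groups at comparable rates. White-box tools such as FairSquare [1] do so by analyzing the code of the classifier and of a model of the population. Bastani, Zhang, and Solar-Lezama [4] showed that ignoring the code can work much better. Their tool, VeriFair, only draws samples, and it handles networks with millions of parameters.

The cost of sampling is quadratic in the precision. If an execution takes time $s$ and the constraint holds or fails by a margin $\varepsilon$, sampling takes time about $s/\varepsilon^2$. In the experiments of [4], moving the threshold close to the true ratio raises the running time from minutes to 84 hours. The authors expect numerical integration to diverge as well. Our goal is to determine whether *any* analysis of the code can avoid this cost.

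Sample complexity bounds [9] do not answer the question, since the code determines the rates exactly. The usual complexity-theoretic argument hides one satisfying assignment among $1/\varepsilon$ individuals, and it gives only $s/\varepsilon$. It stops there because, among $\varepsilon^{-2}$ equally likely individuals, a single decision moves a rate by about $\varepsilon^2$, which the verifier may ignore.

Our approach has two steps. First, we treat the verifier's output as a data release and run a privacy attack on it. The attack recovers *most* of the classifier's decisions on about $\varepsilon^{-2}$ individuals. Second, we encode the computation so that most of the encoded decisions determine *all* of the original ones. A fast verifier therefore yields a fast way to execute the model, and that would speed up sampling equally.

To our knowledge, this gives the first white-box lower bound that matches the Monte Carlo rate for probabilities bounded away from 0 and 1. All results are worst-case and concern $\varepsilon=s^{-\gamma}$ for a constant $0<\gamma<1/2$. Our contributions are as follows.

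- We reduce exact evaluation on $\varepsilon^{-2}$ inputs to checking the 80% rule, with tolerance $\varepsilon$, for each of at most $\varepsilon^{-2}$ attributes. The two problems have equal exponents when the population model is small and $\gamma<1/4$. This is unconditional for a class of shallow networks, and assumes learning with errors (LWE) for general circuits (Section 5.1).
- Under the counting version of the strong exponential time hypothesis (#SETH), we show that the time needed is $(s/\varepsilon^2)^{1\pm o(1)}$. For circuits and $m\le\varepsilon^{-2}$ attributes, with $m$ polynomial in $s$, it is at least $(s\sqrt m/\varepsilon)^{1-o(1)}$ (Section 5.2).
- Under #SETH, we extend the tight bound to one verdict on a large VeriFair specification, for small $\gamma$, and to estimating rates on intersections of $O(\log^2(1/\varepsilon))$ attributes (Section 5.3).

## 2 Motivating Example

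Consider four equally likely applicants, one for each value of two binary attributes $a$ and $b$. Let $y_{ab}\in\{0,1\}$ be the classifier's decision. Suppose an audit reports the overall acceptance rate and the rates of three groups. The report determines every decision; for example,
$$y_{00}=\mu_{a=0}+\mu_{b=0}+\mu_{a=b}-2\mu_{\text{all}}.$$

Now take $K$ applicants, indexed by bit strings, and one group for each parity of the bits. The rates give the Fourier transform of the decision vector. If each rate is known to within $\varepsilon$, Parseval's identity shows that the inverse transform has mean squared error $O(K\varepsilon^2)$. When $K$ is a small multiple of $\varepsilon^{-2}$, rounding recovers 99% of the decisions. This is the attack of Dwork and Yekhanin [14].

The attack alone gives no lower bound. In the standard hard instances, the classifier rejects everyone except possibly one applicant, so 99% accuracy is trivial to achieve. We must first replace the classifier and the applicants so that a small fraction of errors does no harm. The new classifier must be about as cheap as the old one, and the number of applicants must hardly grow.

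## 3 Problem Formulation

### 3.1 Verifier Inputs

Algorithms run on a randomized word RAM, receive their inputs in full, and may err with probability $1/3$. The notation $\tilde O$ hides powers of $\log s$.

***Classifiers.*** We consider two classes. The first consists of Boolean circuits with fan-in two and size at most $s$, where size counts inputs, gates, and outputs. The second is the following.

**Definition 3.1.** For $0<\delta<1/10$, a ***$\delta$-narrow network*** of size $s$ is a classifier
$$f(x,\theta)=\mathbb I[S(x)\ge\theta],\qquad S(x)=\sum_{k=1}^{s}c_k\,\mathrm{ReLU}(\langle w_k,x\rangle+b_k).$$
Here $x$ has at most $s^\delta$ coordinates, and all entries of $x,w_k,b_k,c_k$ are integers of absolute value at most $s^\delta$. The additional feature $\theta$ is an integer with $|\theta|\le s^2$.

We call $S$ the *score*. For large $s$, we have $|S(x)|<s^2$.

***Population model.*** A population model is a circuit of size at most $s$ that maps uniform bits to a feature vector $V$ and sensitive attributes $A_1,\dots,A_m\in\{0,1\}$. It is *light* if its size is at most $\sqrt s$. The acceptance rates are
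$$\mu_{j,a}=\Pr[f(V)=1\mid A_j=a].$$
An instance is *balanced* if $\Pr[A_j=1]=1/2$ for every $j$ and every rate lies in $[1/8,7/8]$. We use only balanced instances, so rare events play no part in our bounds.

### 3.2 Computational Problems

The 80% rule for attribute $j$ is $Y_j\equiv(\mu_{j,1}\ge\frac45\mu_{j,0})$. Its *margin* is $|\mu_{j,1}-\frac45\mu_{j,0}|$. Fix $0<\gamma<1/2$ and let $\varepsilon=s^{-\gamma}$.

**Definition 3.2.** An ***auditor*** takes a balanced instance and outputs $m$ verdicts. With probability at least $2/3$, the verdicts of all attributes with margin at least $\varepsilon$ are correct. The other verdicts may be arbitrary.

**Definition 3.3.** A ***batch evaluator*** takes a classifier of size $s$ and at most $s^{2\gamma}$ inputs of total length at most $s$. With probability at least $2/3$, it outputs the correct decision on every input.

The *exponent* of a problem is the infimum of the $\beta\ge1$ for which it can be solved in time $O(s^\beta)$. We write $a(\gamma)$, $a_{\text{light}}(\gamma)$, and $e(\gamma)$ for the exponents of auditing, auditing with light population models, and batch evaluation. For narrow networks, these symbols denote the limits as $\delta\to0$. The exponents are nondecreasing in $\delta$, so a lower bound on the limit holds for every $\delta$.

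***The sampling auditor.*** On a balanced instance,
$$\mu_{j,1}-\tfrac45\mu_{j,0}=\mathbb E\big[f(V)\,\big(2A_j-\tfrac85(1-A_j)\big)\big].\tag{1}$$
By Hoeffding's inequality and a union bound, the empirical means of $O(\varepsilon^{-2}\log s)$ samples give an auditor. The same samples serve all attributes. Hence $a(\gamma)\le1+2\gamma$ for both classes.

### 3.3 Hardness Assumptions

***#SETH.*** For every $\eta>0$, there is a $k$ such that no randomized algorithm counts the satisfying assignments of $n$-variable $k$-CNF formulas in time $O(2^{(1-\eta)n})$. This follows from the randomized form of the strong exponential time hypothesis [19].

***LWE.*** We assume that LWE is hard for polynomial-size circuits. We use only its consequence that *bootstrappable* encryption exists [8, 16]. This is a public-key scheme that is semantically secure against polynomial-size circuits and has one extra polynomial-time operation. The operation takes a public key $pk$, encryptions under $pk$ of secret keys $sk_1,sk_2$, and ciphertexts $c_1,c_2$. It returns a ciphertext of fixed length under $pk$ that, except with negligible probability, decrypts to $\mathrm{NAND}(\mathrm{Dec}_{sk_1}(c_1),\mathrm{Dec}_{sk_2}(c_2))$.

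## 4 Reduction Algorithm

### 4.1 High-Level Algorithm

Given a classifier and a batch of inputs, the reduction performs three steps:

1. Encode the classifier and the inputs.
2. Use the auditor to recover most of the encoded outputs.
3. Decode the original outputs.

We describe the second step first. Throughout, $\delta$ is a sufficiently small constant, $s$ is large in terms of all constants, and the constants in $O(\delta)$ and $O(\sqrt\delta)$ are absolute.

### 4.2 Reconstruction from Verdicts

Let $K=2^\kappa$ and $R$ be powers of two. A *table* has one *cell* for each $u\in\{0,1\}^\kappa$. The cell holds inputs $x_{u,1},\dots,x_{u,R}$, each of at most $d$ bits, and its *count* is $\sum_i f(x_{u,i})$.

We assume known inputs $x^+$ and $x^-$ that $f$ accepts and rejects, respectively. For networks, take $\theta=-s^2$ and $\theta=s^2$. For circuits, add two override bits.

**Lemma 4.1.** *Given an auditor, a classifier, and a table, we can recover the counts of all but a fraction $196KR^2\varepsilon^2$ of the cells, with probability at least $1-s^{-2}$. We use $O(\log^2s)$ audits and $\tilde O(KRd)$ further time. Each audit uses the given classifier, $K$ attributes, and a population model of size $\tilde O(KRd)$, which we require to be within the auditor's size limit.*

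The proof is in Appendix A.1. Since the auditor reports only verdicts at a fixed threshold, we mix the table with a second population that lets us shift each attribute's rates separately. Bisection on the shifts gives estimates of the Fourier coefficients.

### 4.3 Encoding Networks

Narrow networks are closed under low-degree extension, in the following sense.

**Lemma 4.2.** *Let $S$ be a $\delta$-narrow score of size $s$, let $N\le s$, and let $r=\lceil\delta^{-1/2}\rceil$. There are constantly many primes, each $s^{O(\sqrt\delta)}$, whose product exceeds $2s^2$. For each such prime $q$, we have $q^r\le Ns^{O(\sqrt\delta)}$. Moreover, there are points $z_1,\dots,z_N\in\mathbb F_q^r$ and an $O(\sqrt\delta)$-narrow score $S'$, of size between $s$ and $s^{1+O(\sqrt\delta)}$, with the following property.*

*For any inputs $x_1,\dots,x_N$ of $S$, there are inputs $\psi(z)$ of $S'$, indexed by $z\in\mathbb F_q^r$, such that*
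$$g(z)=S'(\psi(z))\bmod q$$
*is a polynomial of total degree at most $q-2$, and $g(z_i)=S(x_i)\bmod q$ for all $i$.*

*We can compute $S'$ in time $s^{1+O(\sqrt\delta)}$ and the list of all $\psi(z)$ in time $Ns^{O(\sqrt\delta)}$.*

Decoding uses the classical self-correction of polynomials [5, 23].

**Lemma 4.3.** *Let $g:\mathbb F_q^r\to\mathbb F_q$ have degree at most $q-2$, and let $\tilde g$ differ from $g$ on at most $q^r/(4q)$ points. For every $z$, more than three quarters of the $v\in\mathbb F_q^r$ satisfy*
$$g(z)=-\sum_{\tau\in\mathbb F_q\setminus\{0\}}\tilde g(z+\tau v).$$

Both proofs are in Appendix A.2.

### 4.4 Encoding Circuits

We know of no equally cheap low-degree extension for general circuits. Instead, we encrypt and shuffle the inputs, so that the auditor's errors cannot concentrate on any particular input.

**Lemma 4.4.** *Assume LWE. Let $C$ be a circuit of size $O(s)$ with $O(\log s)$ input bits and one output bit. In time $O(s^{1+\delta})$, we can sample a circuit $\hat C$ and procedures $\mathrm{Enc}$ and $\mathrm{Dec}$ such that:*

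1. *$\hat C$ has size $O(s^{1+\delta})$ and $w\le s^\delta$ output bits, where $w$ is a power of two. Both procedures run in time $s^\delta$.*
2. *For each $x$, we have $\mathrm{Dec}(\hat C(\mathrm{Enc}(x)))=C(x)$ with probability $1-o(1)$.*
3. *For any $x_1,\dots,x_J$ with $J\le s^2$, circuits of size $s^{O(1)}$ have advantage $o(1)$ in distinguishing $(\hat C,\mathrm{Enc}(x_1),\dots,\mathrm{Enc}(x_J))$ from $(\hat C,\mathrm{Enc}(0),\dots,\mathrm{Enc}(0))$.*

This is Gentry's construction [16] with one key per gate. Appendix A.3 gives the details.

## 5 Theoretical Guarantees

### 5.1 Auditing and Exact Evaluation

**Theorem 5.1.** *The following hold unconditionally for narrow networks, and under LWE for circuits.*

1. *If $0<\gamma<1/2$, then $a(\gamma)\ge e(\gamma)$.*
2. *If $0<\gamma<1/4$, then $a_{\text{light}}(\gamma)=e(\gamma)$.*

*The lower bounds use at most $\varepsilon^{-2}$ attributes.*

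The proof is in Appendix A.4. In the setting of part 2, the optimal exponent is attained by drawing samples and passing them to the best batch evaluator. This conclusion does not depend on #SETH or on the value of $e(\gamma)$.

### 5.2 Running Time Lower Bounds

**Theorem 5.2.** *Assume #SETH and let $0<\gamma<1/2$. Then $a(\gamma)=1+2\gamma$, both for narrow networks and for circuits.*

**Theorem 5.3.** *Assume #SETH and let $0<\nu\le2\gamma<1$. Auditing circuits with at most $s^\nu$ attributes has exponent at least $1+\gamma+\nu/2$.*

Appendix A.5 proves both theorems. Neither uses LWE. With $m=s^\nu$, the second bound is $s\sqrt m/\varepsilon$, which interpolates between $s/\varepsilon$ and $s/\varepsilon^2$.

### 5.3 Other Specifications

The tight bound also holds for a problem with a one-bit answer. VeriFair specifications are Boolean formulas over inequalities between arithmetic expressions in the rates. Call a specification *$\varepsilon$-robust* on an instance if its truth value is unchanged whenever each rate is perturbed by at most $\varepsilon$. A robust specification can be decided by substituting estimates from $O(\varepsilon^{-2}\log s)$ shared samples.

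**Theorem 5.4.** *Assume #SETH. There is an absolute constant $\gamma_0>0$ such that, for $0<\gamma<\gamma_0$, the following problem has exponent at least $1+2\gamma$: given a balanced circuit instance and an $\varepsilon$-robust VeriFair specification of size at most $s$, decide whether the specification holds.*

The proof is in Appendix A.6. Next, the groups can be generated by very few attributes.

**Theorem 5.5.** *Consider the problem of estimating, to within $\varepsilon$, the acceptance rates of $\varepsilon^{-2-o(1)}$ given groups. There are $O(\log^2(1/\varepsilon))$ attributes in total, and each group fixes the values of some of them and has probability $\varepsilon^{o(1)}$. The lower bounds of Theorems 5.1(1) and 5.2 hold for this problem, under the same respective assumptions.*

The proof is in Appendix A.7. Sampling solves this problem with $\varepsilon^{-2-o(1)}$ executions.

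## 6 Discussion

***Abstractions and surrogates.*** A tool might first compile the classifier and population into a summary, and then answer questions about groups from the summary. Under #SETH, Theorem 5.5 shows that in the worst case either compilation takes time $(s/\varepsilon^2)^{1-o(1)}$ or a question takes time $s^{1-o(1)}$.

***Dependence on the number of groups.*** There is an obstacle to improving Theorem 5.3. A quantum algorithm estimates the mean of a random vector in the Euclidean unit ball, to within $\xi$ in each coordinate, using $\tilde O(1/\xi)$ executions [12]. The $m$ variables in Eq. 1 form a vector of norm at most $2\sqrt m$, so $\tilde O(\sqrt m/\varepsilon)$ quantum executions suffice for auditing. This matches Theorem 5.3. A stronger reduction from counting would thus be expected to give a faster quantum algorithm for counting satisfying assignments.

***Limitations.*** We do not settle the case of one fairness constraint, where the gap between $s/\varepsilon$ and $s/\varepsilon^2$ remains. We also do not settle the one-bit question $\bigwedge_jY_j$; the specification in Theorem 5.4 is a decoder built for the proof. Definition 3.2 requires the auditor to finish even if some attributes are nearly tied, and Lemma 4.1 uses this. Our error probability is constant, so we do not address the factor $\log(1/\Delta)$ needed for confidence $1-\Delta$. Finally, worst-case bounds leave room for faster verification of particular trained models.

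## 7 Related Work

***Verifying fairness.*** Population models come from FairSquare [1], and our specification language is that of VeriFair [4]. Fairness for many overlapping groups was developed in [17, 21]. The hardness results in [21] concern searching a large class for a violated group. Our groups are listed explicitly, and our problems are solvable in polynomial time.

***White-box estimation.*** Code can reveal more than executions do [3]. Impagliazzo et al. [18] relate such advantages, for sensitive properties, to satisfiability algorithms. The closest lower bound is due to Feischl, Gräßle, and Zehetgruber [15], who show under SETH that the Monte Carlo convergence order is optimal for integrating neural networks. Their reduction tests whether a network is identically zero, so the hard integrands have very small variance. For absolute error $\varepsilon$ and outputs in $[0,1]$, such a test gives a factor of $1/\varepsilon$. We obtain $1/\varepsilon^2$ at constant variance, but we need many means. On the algorithmic side, Wu et al. [26] outperform sampling on wide random networks.

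***Reconstruction attacks.*** Dinur and Nissim [13] introduced reconstruction from noisy counts. We use the Fourier version of [14]; attacks based on intersections appear in [20]. Liberty et al. [22] combine reconstruction with error-correcting codes to show that samples are essentially optimal sketches for itemset frequencies. That is a bound on space. A bound on time also requires each encoded symbol to be computable at about the cost of one execution. The tradeoff $\sqrt m/\varepsilon$ is known for quantum queries [12].

***Error-tolerant computation.*** The reduction from satisfiability to orthogonal vectors is due to Williams [24]. Polynomial encodings of batches appear in Merlin–Arthur protocols [25], fault-tolerant computation [6], and average-case hardness [2]. Chen and Tell [10] use such protocols to bound the cost of derandomization. Chung, Kalai, and Vadhan [11] use homomorphic encryption to hide which of several inputs is which. Our contribution is the combination of these encodings with reconstruction, and the equivalence and tight time bounds that follow.

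## 8 Conclusion

For audits with about $\varepsilon^{-2}$ overlapping groups, reading the code cannot improve the worst-case exponent of sampling unless #SETH fails. Independently of #SETH, any such auditor gives an equally fast exact evaluator, unconditionally for narrow networks and under LWE for circuits. The main open question is whether the quadratic cost is also necessary for a single group.

## A Proofs of Theoretical Results

### A.1 Proof of Lemma 4.1

Index the attributes by $j\in\{0,1\}^\kappa$, and define
$$y_u=\frac1R\sum_if(x_{u,i}),\qquad\hat y_j=\frac1K\sum_u(-1)^{\langle j,u\rangle}y_u.$$
Then $|\hat y_j|\le\hat y_0\le1$.

***Population.*** Given dyadic shifts $\alpha_j\in[-\frac12,\frac12]$, the population model has two branches.

- With probability $1/4$, draw $u$, $i$, and a bit $\sigma$ uniformly. Set $A_j=\langle j,u\rangle+\sigma\bmod2$. Output $x_{u,i}$ if $\sigma=0$, and $x^-$ otherwise.
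- With probability $3/4$, output $x^+$ or $x^-$ uniformly. Set $A_j=0$ with probability $(1+\alpha_j)/2$ in the first case and $(1-\alpha_j)/2$ in the second.

Each $A_j$ is uniform in both branches, and
$$\mu_{j,a}=\frac{\hat y_0+(-1)^a\hat y_j}{8}+\frac{3\,(1+(-1)^a\alpha_j)}{8}\in\Big[\frac3{16},\frac{13}{16}\Big].\tag{2}$$
Hence the instance is balanced. The shifts will have $O(\log s)$ bits, so the model has size $\tilde O(KRd)$. From Eq. 2,
$$\mu_{j,1}-\tfrac45\mu_{j,0}=\tfrac{27}{40}(\alpha_j^*-\alpha_j),\qquad\alpha_j^*=\frac{3+\hat y_0-9\hat y_j}{27}\in\Big[-\frac5{27},\frac{13}{27}\Big].$$
Thus $Y_j$ holds exactly when $\alpha_j\le\alpha_j^*$. Its margin is at least $\varepsilon$ when $|\alpha_j-\alpha_j^*|\ge\frac32\varepsilon$.

***Bisection.*** Keep an interval for each $j$, initially $[-\frac12,\frac12]$. In each round, set every $\alpha_j$ to the midpoint of its interval and take the majority verdicts of $O(\log s)$ audits. Keep the upper half if the verdict is true, and the lower half otherwise.

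With probability at least $1-s^{-2}$, all verdicts with margin at least $\varepsilon$ are correct in all $\lceil\log_2(1/\varepsilon)\rceil$ rounds. In that event, $\alpha_j^*$ stays within $\frac32\varepsilon$ of its interval, so the final midpoint is within $2\varepsilon$ of $\alpha_j^*$. Substitute the midpoints into
$$\hat y_0=\frac{3-27\alpha_0^*}{8},\qquad\hat y_j=\frac{3+\hat y_0-27\alpha_j^*}{9}.$$
This gives estimates $t_j$ with $|t_j-\hat y_j|\le\frac{27}4\varepsilon<7\varepsilon$.

***Inversion.*** Compute $\tilde y_u=\sum_j(-1)^{\langle j,u\rangle}t_j$ by the fast Walsh–Hadamard transform. By Parseval's identity,
$$\frac1K\sum_u(\tilde y_u-y_u)^2=\sum_j(t_j-\hat y_j)^2.\tag{3}$$
The right side is at most $49K\varepsilon^2$. Rounding $R\tilde y_u$ gives the correct count unless $|\tilde y_u-y_u|\ge1/(2R)$. By Markov's inequality, this happens for at most a fraction $196KR^2\varepsilon^2$ of the cells. ∎

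### A.2 Proofs of Lemmas 4.2 and 4.3

***Parameters.*** Let $W=\lfloor s^\delta\rfloor$, $B=2W^3$, and $h=\lceil N^{1/r}\rceil\le2s^{\sqrt\delta}$. Every preactivation $\langle w_k,x_i\rangle+b_k$ lies in $[-B,B]$. Take consecutive primes above $2Brh+2$ until their product exceeds $2s^2$. Each exceeds $s^\delta$, so constantly many suffice.

By Bertrand's postulate, each prime $q$ is at most $W^3h$ times a constant depending on $\delta$. Since $h^r\le2^rN$ and $3r\delta\le6\sqrt\delta$, we get $q=s^{O(\sqrt\delta)}$ and $q^r\le Ns^{O(\sqrt\delta)}$.

***Polynomial.*** Choose distinct points $z_1,\dots,z_N$ in the grid $\{0,\dots,h-1\}^r$. Let $\psi$ be the vector of polynomials over $\mathbb F_q$, of degree below $h$ in each variable, that equals $x_i$ at $z_i$ and zero at the other grid points. Interpolating along one axis at a time computes all its values in time $Ns^{O(\sqrt\delta)}$.

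Since $q>2B$, some $\rho\in\mathbb F_q[T]$ of degree at most $2B$ agrees modulo $q$ with ReLU on the integers in $[-B,B]$. Set
$$g(z)=\sum_kc_k\,\rho(\langle w_k,\psi(z)\rangle+b_k).$$
Its degree is at most $2Brh\le q-2$, and $g(z_i)=S(x_i)\bmod q$.

***Network.*** Regard the coordinates of $\psi(z)$ as integers in $[0,q)$. The preactivations now lie in $[-B',B']$, where $B'=W^2q+W$. Let $\phi(a)\in[0,q)$ be the residue of $\rho(a)$ for $|a|\le B'$, and let $\phi(a)=0$ for $a<-B'$. For integers $a\le B'$,
$$\phi(a)=\sum_{p=-B'-1}^{B'-1}\lambda_p\,\mathrm{ReLU}(a-p),\qquad\lambda_p=\phi(p+1)-2\phi(p)+\phi(p-1).$$
Indeed, both sides vanish for $a<-B'$ and have the same second differences. Therefore,
$$S'(x)=\sum_k\sum_pc_k\lambda_p\,\mathrm{ReLU}(\langle w_k,x\rangle+b_k-p)$$
satisfies $S'(\psi(z))\equiv g(z)\pmod q$. It has $s(2B'+1)$ units and does not depend on the inputs $x_i$. Since $|\lambda_p|\le2q$, all its weights and features are $s^{O(\sqrt\delta)}$. This proves Lemma 4.2.

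***Decoding.*** We have $\sum_{\tau\in\mathbb F_q}\tau^i=0$ for $0\le i\le q-2$. Hence $\sum_\tau g(z+\tau v)=0$ for all $z$ and $v$. For uniform $v$ and fixed $\tau\ne0$, the point $z+\tau v$ is uniform. The probability that $\tilde g$ is wrong at any of these $q-1$ points is at most $(q-1)/(4q)<1/4$. This proves Lemma 4.3. ∎

### A.3 Proof of Lemma 4.4

Write $C$ with NAND gates. Choose the security parameter to be a power of $s$ so small that each operation of the scheme has running time and circuit size at most $s^{\delta/2}$. Generate one key pair for the input wires and an independent pair for each gate. For each gate, encrypt the secret keys of its two predecessors under its own public key.

The circuit $\hat C$ applies the extra operation at each gate, with the public keys, these encryptions, and any coins hard-wired. We pad its output length to a power of two. The procedure $\mathrm{Enc}$ uses the input public key, and $\mathrm{Dec}$ uses the output gate's secret key. Part 1 is immediate, and part 2 follows by a union bound over the gates.

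For part 3, visit the gates in reverse topological order. At each gate, replace the encryptions made under its key by encryptions of zero. Its secret key no longer occurs anywhere, because its successors have already been visited, so semantic security applies. Finally, replace the input ciphertexts in the same way. Since $s$ is polynomial in the security parameter, there are polynomially many steps, and the total advantage is negligible. ∎

### A.4 Proof of Theorem 5.1

***Upper bound.*** Let $\gamma<1/4$. Drawing $O(s^{2\gamma}\log s)$ individuals from a light model takes time $\tilde O(s)$. Split them into $O(\log s)$ batches of at most $s^{2\gamma}$ individuals, each of total length at most $s$. Run the batch evaluator on each batch, with $O(\log s)$ repetitions, and form the empirical means in Eq. 1. This gives $a_{\text{light}}(\gamma)\le e(\gamma)$.

For the lower bounds, suppose an auditor runs in time $O(s^\beta)$, where we may assume $1\le\beta\le3$. Below, $s'\ge s$ is the size of the encoded classifier and $\varepsilon=(s')^{-\gamma}$. The batch therefore has $N\le\varepsilon^{-2}$ inputs.

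All tables have $R=1$ and $K\le\varepsilon^{-2}$, so the population models have size $(s')^{2\gamma+O(\sqrt\delta)}$. For small $\delta$, this is at most $s'$. If $\gamma<1/4$, it is at most $\sqrt{s'}$. The same arguments thus prove both lower bounds.

***Networks.*** Take a $\delta$-narrow evaluation instance, where $\delta$ is small enough that the auditor handles the networks of Lemma 4.2. Fix one of the primes $q$. Let $L=O(\log s)$ be the number of comparisons needed to find a value of $S'$ by bisection. Let $K$ be the largest power of two with
$$K\le q^r\qquad\text{and}\qquad196K\varepsilon^2\le\frac1{8qL}.$$
Distribute the $q^r$ points among tables of $K$ cells, padding the last table. There are $s^{O(\sqrt\delta)}$ tables and at most $2q^r$ cells.

We run a bisection for every $S'(\psi(z))$ in parallel. In each round, the cell of $z$ holds $(\psi(z),\theta_z)$, where $\theta_z$ is its current comparison value. Lemma 4.1 answers these comparisons. With probability $1-o(1)$, each round has at most $2q^r/(8qL)$ wrong answers.

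A point that never receives a wrong answer ends with its exact score. We therefore obtain $g$ at all but $q^r/(4q)$ points. By Lemma 4.3, a majority over $O(\log s)$ random directions recovers every $g(z_i)$ with probability $1-o(1)$. Repeating for each prime and applying the Chinese remainder theorem gives every $S(x_i)$, and hence every decision. The total time is $s^{\beta+O(\sqrt\delta)}$. Now let $\delta\to0$.

***Circuits.*** Hard-wire the batch into the classifier. This gives a circuit $C$ of size $O(s)$ whose input is an index in $\{1,\dots,N\}$. Apply Lemma 4.4. Let $f(c,b)$ be the $b$th output bit of $\hat C(c)$, so that $s'=O(s^{1+\delta})$.

Let $K$ be the largest power of two with $196K\varepsilon^2\le1/(10w)$, and let $J=K/w$. Split the indices into $O(s^{2\delta})$ lists of length $J$, padding as needed.

For one list, encrypt its entries and assign them to $J$ slots by a uniform permutation $\pi$. Form a table with a cell $(c,b)$ for each slot's ciphertext $c$ and each bit position $b$, and apply Lemma 4.1. Call a slot *bad* if any of its $w$ bits is recovered incorrectly. With probability $1-o(1)$, at most $K/(10w)=J/10$ slots are bad. This holds whatever the ciphertexts are.

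Fix an entry $i$ of the list. Suppose first that all plaintexts are replaced by zero. Then the set of bad slots is independent of $\pi$, so slot $\pi(i)$ is bad with probability at most $1/10+o(1)$.

For each fixed $\pi$, a circuit of size $s^{O(1)}$ can test whether that slot is bad. It runs the reconstruction and compares the result with a direct evaluation of $\hat C$, which requires no secret key. By part 3 of Lemma 4.4, the bound $1/10+o(1)$ therefore also holds for the real plaintexts.

Decrypting the recovered bits thus gives each decision with probability at least $9/10-o(1)$. A majority over $O(\log s)$ independent repetitions gives all decisions with probability $1-o(1)$. The total time is $s^{\beta+O(\delta)}$. Now let $\delta\to0$. ∎

### A.5 Proofs of Theorems 5.2 and 5.3

***A score for counting.*** We follow [24]. A $k$-CNF formula has $O(n^k)$ distinct clauses. Split its variables into $n_1$ and $n-n_1$, and let $t=2^{n_1}$. For assignments $u$ and $v$ to the two parts, let $w_u$ and $x_v$ be the indicator vectors of the clauses that they fail to satisfy. Then
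$$S(x_v)=\sum_u\mathrm{ReLU}(1-\langle w_u,x_v\rangle)\tag{4}$$
counts the satisfying assignments that extend $v$. If $n_1=\Omega(n)$, this score of size $t$ is $\delta$-narrow for every fixed $\delta$ and $k$, once $n$ is large.

***Theorem 5.2 for networks.*** Take $n_1=\lceil n/(1+2\gamma)\rceil$, so there are at most $t^{2\gamma}$ vectors $x_v$. Bisection on $\theta$ finds all their scores with $\tilde O(1)$ calls to a batch evaluator. If $e(\gamma)<1+2\gamma$, this counts satisfying assignments in time $O(2^{(1-\eta)n})$, with $\eta>0$ independent of $k$. Hence #SETH gives $e(\gamma)\ge1+2\gamma$. Theorem 5.1 and the sampling auditor complete the proof.

***Theorem 5.3.*** Suppose an auditor runs in time $O(s^\beta)$ with $1\le\beta<1+\gamma+\nu/2$. Take $n_1=\lceil n/(1+\gamma+\nu/2)\rceil$. Split the remaining variables once more, so that the vectors $x_v$ form $R$ lists of length $N$, where $R$ is a power of two and
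$$R\le t^{\gamma-\nu/2},\qquad N\le2t^\nu.$$
Fix a prime $q$ from Lemma 4.2. The lists give maps $\psi_1,\dots,\psi_R$ and polynomials $g_1,\dots,g_R$, all for the same score $S'$. The polynomial $G=\sum_ig_i$ has degree at most $q-2$. The number of satisfying assignments is congruent to $\sum_{l=1}^NG(z_l)$ modulo $q$.

Use the classifier
$$f(x,b)=\mathbb I[S'(x)\equiv b\pmod q].$$
It is a circuit of size $s$, where $t\le s\le t^{1+O(\sqrt\delta)}$. For each $(z,b)\in\mathbb F_q^r\times\mathbb F_q$, form a cell holding the $R$ inputs $(\psi_i(z),b)$. If its count is $n_{z,b}$, then
$$G(z)=\sum_bb\,n_{z,b}\bmod q.\tag{5}$$

Let $K$ be the largest power of two not exceeding $\min\{q^{r+1},\,t^\nu/(1568q^2)\}$. It exists for small $\delta$. Distribute the cells among tables of $K$ cells, padding the last. There are $t^{O(\sqrt\delta)}$ tables and at most $2q^{r+1}$ cells. Each audit has $K\le s^\nu$ attributes and a population model of size $t^{\gamma+\nu/2+O(\sqrt\delta)}\le s$.

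Since $R^2\varepsilon^2\le t^{-\nu}$, Lemma 4.1 recovers all but a fraction $1/(8q^2)$ of the counts. Eq. 5 then gives $G$ at all but $q^r/(4q)$ points. Lemma 4.3 and Chinese remaindering give the number of satisfying assignments, which is at most $2^n\le t^2$.

The total time is $t^{\beta+O(\sqrt\delta)}$. For small $\delta$, this is $O(2^{(1-\eta)n})$ with $\eta>0$ independent of $k$, contradicting #SETH. Taking $\nu=2\gamma$ proves Theorem 5.2 for circuits. ∎

### A.6 Proof of Theorem 5.4

Suppose the problem can be solved in time $O(s^\beta)$ with $1\le\beta<1+2\gamma$. Choose $\gamma'<\gamma$ with $\beta<1+2\gamma'$. Use the construction for Theorem 5.3 with $R=1$, $n_1=\lceil n/(1+2\gamma')\rceil$, and $N\le t^{2\gamma'}$.

Put all $q^{r+1}$ cells in one table, padded to a power of two $K\le2q^{r+1}$. Since $K\le t^{2\gamma'+O(\sqrt\delta)}$, a small $\delta$ ensures
$$256K\varepsilon^2\le\frac1{8q^2}.$$

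Use the population of Appendix A.1 with all shifts zero. By Eq. 2, $\hat y_j=4(\mu_{j,0}-\mu_{j,1})$. For each cell $u$, define the atom
$$T_u\equiv\Big(\sum_j4(-1)^{\langle j,u\rangle}(\mu_{j,0}-\mu_{j,1})-\tfrac12\ge0\Big).$$
Perturbing the rates by at most $\varepsilon$ changes each $4(\mu_{j,0}-\mu_{j,1})$ by at most $8\varepsilon$. By Eq. 3, the truth value of $T_u$ then differs from $y_u$ on at most a fraction $256K\varepsilon^2$ of the cells. This is at most $q^r/(4q)$ cells.

For $b_0\in\mathbb F_q$, the specification performs the following computation on the atoms.

1. Compute $\tilde G$ from Eq. 5, with the atoms in place of the counts.
2. For each $z_l$, find the value of $-\sum_{\tau\ne0}\tilde G(z_l+\tau v)$ that occurs for more than half of the $v\in\mathbb F_q^r$. Use zero if there is none.
3. Accept if these values sum to $b_0$ modulo $q$.

By Lemma 4.3, step 2 returns $G(z_l)$ under every allowed perturbation. The specification is therefore $\varepsilon$-robust, and it holds exactly when the number of satisfying assignments is $b_0$ modulo $q$.

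The computation has constantly many stages. Each stage consists of iterated additions of $K^{O(1)}$ numbers with $O(\log K)$ bits, or of functions of $O(\log K)$ bits. These have explicit circuits of depth $O(\log K)$, which unfold into formulas of polynomial size (see [7]). The specification can thus be written down in time and size $K^c$, for an absolute constant $c$. Set $\gamma_0=1/(2c)$. Since $K\le\varepsilon^{-2}=s^{2\gamma}$, its size is at most $s$.

Trying every $b_0$ for every prime, with $O(\log s)$ repetitions, counts the satisfying assignments in time $t^{\beta+O(\sqrt\delta)}$. For small $\delta$, this contradicts #SETH. ∎

### A.7 Proof of Theorem 5.5

The reductions use the auditor only through Lemma 4.1, always with $K\le\varepsilon^{-2}$. It therefore suffices to estimate every $\hat y_j$ to within $7\varepsilon$.

Draw $u$ and $i$ uniformly. Independently, output $x_{u,i}$ with probability $1/2$, and each of $x^+$ and $x^-$ with probability $1/4$. Split the bits of $u$ into $\ell=o(\log(1/\varepsilon))$ blocks of length at most $\lceil\log_2\log_2(1/\varepsilon)\rceil$. The attributes are the nonempty parities within each block. There are $O(\log^2(1/\varepsilon))$ of them, each is uniform, and all conditional acceptance rates lie in $[1/4,3/4]$.

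Fix $j$. The parity $\langle j,u\rangle$ is the sum modulo 2 of $p\le\ell$ attributes from distinct blocks, which are independent uniform bits. For $a\in\{0,1\}^p$, let $\mu(a)$ be the acceptance rate of the group in which these attributes equal $a$. Then
$$\hat y_j=2^{-p}\sum_{a\in\{0,1\}^p}(-1)^{a_1+\dots+a_p}\Big(2\mu(a)-\frac12\Big).$$
Estimates of these rates to within $\varepsilon$ give $\hat y_j$ to within $2\varepsilon$. In total, we use at most $K2^\ell\le\varepsilon^{-2-o(1)}$ groups, each of probability at least $2^{-\ell}=\varepsilon^{o(1)}$. ∎
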